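\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\floatstyle{ruled}
\newfloat{algo}{thpb}{lop}
\floatname{algo}{Algorithm}

\title{Metric Facility Location in One Round of Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well metric facility location, with non-uniform
opening costs, can be approximated on an $n$-node clique in a single round of
polylogarithmic-size messages. We assume shared randomness and polynomially
bounded integer costs and distances. The threshold is $3$. We give an algorithm
in which each node broadcasts one message of $O(\eps^{-6}\log^{10} n)$ bits,
after which, with high probability, all nodes know the same
$(3+\eps)$-approximate solution. The optimal cost can be estimated to the same
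factor. To our knowledge, all earlier constant-factor algorithms with short
messages use several rounds, even when opening costs are uniform. Conversely,
for fixed $\eps>0$, a one-round algorithm that achieves ratio $3-\eps$, in
expectation or with high probability, needs messages of $\Omega(\sqrt n)$ bits.
This is so even if a node may send a different message on each link and need
only decide whether it opens itself. The algorithm computes no ruling set. It
is based on a capped version of the Mettu--Plaxton radii, which lets it treat
cheap and expensive facilities together using samples fixed in advance.
\end{abstract}

\section{Introduction}

This paper studies how much \emph{interaction} is needed to solve a clustering
problem whose input is spread over a clique network. A fast clique algorithm
typically lets the nodes announce something about themselves, and then uses
these announcements to decide which small part of the input is worth sending
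next. We ask what can be done when there is no next step, so that each node has
to speak before it has heard from any other.

The problem we consider is \emph{metric facility location}. The input is a
metric $D$ on $X=\{1,\dots,n\}$ and an opening cost $f_i$ for each point. We
seek a set $F\subseteq X$ that minimizes
\[
FacLoc(F)=\sum_{i\in F}f_i+\sum_{j\in X}D(j,F),
\]
and we write $OPT$ for the minimum. Each point $i$ is a node of the network and
initially knows only $f_i$ and its own distances $D(i,\cdot)$.

Our starting point is the work of Berns, Hegeman and Pemmaraju \cite{BHP}. Let
$B(i,t)$ be the closed ball of radius $t$ around $i$. Mettu and Plaxton
\cite{MP} define the radius $r_i$ by
\[
\sum_{j\in B(i,r_i)}\bigl(r_i-D(i,j)\bigr)=f_i .
\]
Node $i$ can compute $r_i$ by itself, and for uniform opening costs
$\sum_i r_i=\Theta(OPT)$ \cite{BCIS}. In that case one broadcast reveals the
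optimal cost up to a constant factor. Berns et al.\ observe that this fails for
non-uniform costs, and they repair it by passing to
\[
\overline r_j=\min_i\{D(i,j)+r_i\}.
\]
They prove that $\sum_j\overline r_j\le 6\cdot OPT$, and they find a solution
of cost $O(\sum_j\overline r_j)$ by computing a ruling set.

The repair costs a round. Node $j$ cannot compute $\overline r_j$ until it has
heard the other radii. Before that it does not know which of its neighbors are
cheap, and hence which of its distances matter. The ruling set takes further
rounds. Is any of this interaction necessary? If it is not, what approximation
factor can be reached without it?

\paragraph{Main result.} With shared randomness, one simultaneous broadcast of
$O(\eps^{-6}\log^{10}n)$ bits per node suffices to find a
$(3+\eps)$-approximate solution with high probability
(Theorem~\ref{thm:main}). One broadcast also suffices to estimate $OPT$ to this
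factor (Theorem~\ref{thm:value}). The factor $3$ is optimal for finding a
solution. For fixed $\eps>0$, no one-round algorithm with $o(\sqrt n)$ bits per
link has ratio $3-\eps$, in expectation or with high probability, even with
unlimited local computation (Theorem~\ref{thm:lower}).

Throughout, opening costs and distances between distinct points are integers in
$[1,U]$ for a known $U=n^{O(1)}$. ``With high probability'' (w.h.p.) means with
probability at least $1-n^{-c}$ for any desired constant $c$. We write $\log$
for $\log_2$ and $x^+$ for $\max\{x,0\}$.

\subsection{Technical Overview of Contributions}

In a \emph{one-round algorithm}, each node sends one message on each of its
links. The message depends only on the node's ID, its input and random bits.
Each node then decides whether to open, and the cost is $FacLoc(F)$ for the set
$F$ of open nodes. (The cost is infinite if $F$ is empty.) Our lower bound
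applies to all such algorithms.

Our own algorithm is of a more restricted kind. A node sends the same message
on all links, and $F$ is a function of these messages and the shared random
bits. We may therefore describe the computation as that of a \emph{referee} who
has no input. Every node simulates the referee, learns $F$, and connects to its
nearest open node with no further communication. The results rest on three
technical contributions.

\begin{enumerate}
\item \textbf{Capped radii.} Each node reports its distances to random samples
of the balls around it. An expensive facility has a large ball and samples it
coarsely. So the referee may be unable to tell whether a client of a cheap
facility is better served by an expensive one. But this can happen only if the
client's own neighborhood is large enough to pay for the cheap facility many
times over. We cap the client's contribution at the radius where this begins.
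The capped contributions yield a lower bound on $OPT$ that loses only a factor
$1+O(\eps)$ (Lemma~\ref{lem:alpha}). Clients that reach a cap are served by a
set of facilities of negligible cost, which we pay for using
$\sum_j\overline r_j$ (Lemma~\ref{lem:budget}).

\item \textbf{Selection by cost per unit radius.} The Mettu--Plaxton algorithm
considers facilities in order of radius. The referee cannot follow this order,
because it can check a facility only against facilities that were sampled at
least as finely. We order facilities by the ratio of cost to radius instead. A
client may then pay for many facilities, but its payments telescope and the
factor $3$ survives (Lemma~\ref{lem:cost}).

\item \textbf{A matching lower bound.} We hide the edges between clients and
cheap facilities among random edges to $O(\sqrt n)$ other nodes. After one
round a cheap facility may know who its clients are. It still cannot tell
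whether many other cheap facilities have the same clients
(Lemma~\ref{lem:blind}).
\end{enumerate}

\subsection{Related Work}

For uniform opening costs, Gehweiler, Lammersen and Sohler \cite{GLS} obtain a
constant factor in three rounds. For general costs, Berns et al.\ \cite{BHP}
prove a factor of about $220$ in $O(\log\log n)$ expected rounds. Faster ruling
set algorithms, plugged into their reduction, give constant factors in
$O(\log\log\log n)$ rounds \cite{HPS} and in $O(1)$ rounds \cite{CKPU}. These
algorithms use $O(\log n)$-bit messages and no shared randomness, so ours does
not subsume them. However, their later messages depend on their earlier ones,
and widening the links does not merge their rounds. Constant-round algorithms
are also known for Euclidean inputs with uniform costs in the MPC model
\cite{CGJKV}. The factor $3+\eps$ is known in polylogarithmic parallel time
\cite{BT}. The sequential polynomial-time threshold is $1.463\ldots$, assuming
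$P\ne NP$; see \cite{HMM} and the work discussed there.

One-round algorithms with a referee are also called \emph{distributed
sketches}. From Ahn, Guha and McGregor \cite{AGM} we take the idea of
simulating an adaptive procedure with an independent sketch for each step. Our
messages are a variant of Cohen's all-distances sketches \cite{Cohen}. Such
samples are known to give distances up to a logarithmic factor
\cite{TZ,CDFGGW}, which immediately yields a logarithmic one-round
approximation for facility location. We know of no earlier constant factor.

Our cost analysis builds on \cite{MP,JV}, on the cost shares of P\'al and
Tardos \cite{PT}, and on the idea that a connected client can pay for a new
facility out of its savings \cite{JMS}. The procedure of
Section~\ref{sec:select} adapts the selection of nearly disjoint sets used in
parallel set cover algorithms \cite{BRS,BPT}.

Hiding relevant edges among ``fooling'' edges is a technique of Alon et al.\
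\cite{ANRW}. Assadi, Kol and Oshman \cite{AKO} prove an $n^{1/2-\eps}$
sketching lower bound for maximal matching and maximal independent set, and
Assadi, Kol and Zhang \cite{AKZ} treat several rounds.
Lemma~\ref{lem:info} follows their method of bounding separately what the few
fooling nodes and the many other nodes reveal. Those bounds concern the output
of a referee, while ours also covers point-to-point messages and decisions made
by the nodes themselves.

\section{The Broadcast}
\label{sec:broadcast}

In Sections~\ref{sec:broadcast}--\ref{sec:value} we assume
$1/n\le\eps\le1/20$, except in the statements of the theorems. For a
sufficiently large constant $C$, let
\[
q=1+\eps,\quad \lambda=C\eps^{-2}\log n,\quad K=C\eps^{-2}\log^3 n,\quad
M=2K\lambda,\quad \Gamma=4\log n+1 .
\]
A \emph{level} is one of the numbers $1,q,q^2,\dots$.

A \emph{ranking} $h$ gives each node an independent uniform rank in $[0,1]$.
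Node $i$ \emph{reports} node $j$ under $h$ if $h(j)\le M/|B(i,D(i,j))|$. In
particular, for every $t\ge0$,
\begin{equation}\label{eq:report}
j\in B(i,t)\ \text{ and }\ h(j)\le \frac{M}{|B(i,t)|}
\quad\Longrightarrow\quad i\text{ reports }j .
\end{equation}
The shared random bits specify $O(\eps^{-2}\log^4n)$ independent rankings. Node
$i$ broadcasts
\begin{itemize}
\item $f_i$, $r_i$, and $|B(i,t)|$ for every level $t\le U$ (larger balls equal
$X$);
\item for each ranking, the pairs $(j,D(i,j))$ for all nodes $j$ that it
reports.
\end{itemize}
The $k$th nearest node to $i$ is reported with probability at most $M/k$. By a
Chernoff bound, w.h.p.\ every list has at most $2M(1+\ln n)$ entries. A longer
list is cut off, and we count this as a failure. Each ranking thus takes
$O(\eps^{-4}\log^6n)$ bits, and the whole message takes
$O(\eps^{-6}\log^{10}n)$ bits. We analyze uncut lists and real-valued ranks.
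Ranks are only compared with each other and with polynomially many thresholds,
so rounding them to $O(\log n)$ bits changes nothing w.h.p.

The referee uses the rankings one after another. A \emph{fresh} ranking is one
it has not yet used, and is therefore independent of everything computed so
far. There are at most $n^2$ distinct balls. Hence w.h.p., in each ranking,
\begin{equation}\label{eq:min}
\text{every ball $B$ contains a node of rank at most }\lambda/|B| .
\end{equation}
By \eqref{eq:report}, the referee then knows the lowest-ranked node of every
ball $B(i,t)$. We need two standard facts, which we prove for completeness.

\begin{lemma}\label{lem:dist}
From one ranking the referee can compute numbers $\widehat D(u,v)$ such that,
w.h.p., $D(u,v)\le\widehat D(u,v)\le\Gamma\cdot D(u,v)$ for all $u,v$.
\end{lemma}
\begin{proof}
Let $\widehat D(u,v)$ be the minimum of $D(u,z)+D(v,z)$ over the nodes $z$
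reported by both $u$ and $v$. Put $d=D(u,v)$. Some integer $k\in[0,\log n]$
satisfies $|B(u,(2k+2)d)|\le2|B(u,2kd)|$. Let $z$ be the lowest-ranked node of
$B(u,2kd)$. Since $z\in B(v,(2k+1)d)\subseteq B(u,(2k+2)d)$, it follows from
\eqref{eq:report} and \eqref{eq:min} that both $u$ and $v$ report $z$. So
$\widehat D(u,v)\le(4k+1)d$.
\end{proof}

Given weights $w_j\ge0$ and a scale $\phi>0$, the \emph{sample} under $h$ is
\[
S=\{j: w_j>0,\ h(j)\le\lambda w_j/\phi\}.
\]
The \emph{estimate} of $w(Y)=\sum_{j\in Y}w_j$ is
$\widetilde w(Y)=\sum_{j\in S\cap Y}\max\{w_j,\phi/\lambda\}$.

\begin{lemma}\label{lem:sample}
If $w$, $\phi$ and $Y$ are fixed independently of $h$, then w.h.p.
\[
|\widetilde w(Y)-w(Y)|\le\tfrac{\eps}{4}\max\{w(Y),\phi\}.
\]
When this inequality holds, so do the following, for every $\theta\in[0,2]$.
\begin{enumerate}
\item[(a)] If $w(Y)\ge\eps\phi$, then $S$ meets $Y$.
\item[(b)] If $w(Y)\ge(\theta+\eps)\phi$, then
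$\widetilde w(Y)\ge\theta\phi$.
\item[(c)] If $\widetilde w(Y)\ge\theta\phi$, then
$w(Y)\ge(\theta-\eps)\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
A node of $Y$ with $w_j\ge\phi/\lambda$ contributes exactly $w_j$. The other
nodes contribute independent variables with values in $\{0,\phi/\lambda\}$ and
means $w_j$. By a Chernoff bound, the inequality fails with probability at most
$2e^{-\eps^2\lambda/48}$. Statements (a)--(c) follow directly from it.
\end{proof}

\section{Reduction to a Selection Problem}
\label{sec:reduction}

\subsection{Algorithm}

Algorithm~\ref{alg:main} is the referee's computation. Its last step calls a
procedure \textsc{Select}, which we specify here and implement in
Section~\ref{sec:select}.

\begin{algo}
\textbf{Input:} The $n$ messages and the shared random bits\\
\textbf{Output:} A set $F$ of nodes to open
\begin{enumerate}\itemsep0pt
\item Compute the caps $\sigma_{ij}$. With a fresh ranking, compute the radii
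$t_i$.
\item With a fresh ranking, compute $\widehat D$ and the numbers $\rho_z$.
\item Among $\lceil C\log n\rceil$ fresh rankings, take the one that gives the
least total budget, and use it to define the hubs.
\item Take a fresh ranking $h^*$. Form $F_0$ by granting at most two requests
per cell.
\item Using the same ranking $h^*$, discard some candidates.
\item Let $F_1$ be the output of \textsc{Select}. Return $F=F_0\cup F_1$.
\end{enumerate}
\caption{\textsc{OneRoundFacilityLocation}}
\label{alg:main}
\end{algo}

\medskip\noindent\textit{Stage 1 (Step 1): capped radii.} The \emph{cap}
$\sigma_{ij}$ is the least level $t$ with $t\,|B(j,t)|\ge Kf_i$. The referee
knows all caps, because they do not involve $D(i,j)$. Caps are at most $qKU$,
so only $O(\eps^{-1}\log n)$ levels will matter. The definition and the
inclusion $B(j,\sigma_{ij})\subseteq B(i,D(i,j)+\sigma_{ij})$ give
\begin{gather}
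|B(j,t)|<Kf_i/t\quad\text{for every level }t<\sigma_{ij},\label{eq:small}\\
\sigma_{ii}\le q\,\bigl(D(i,j)+\sigma_{ij}\bigr).\label{eq:cap}
\end{gather}
The \emph{contribution} of $j$ to $i$ at radius $t$ is
\[
w_{ij}(t)=\bigl(\min\{t,\sigma_{ij}\}-D(i,j)\bigr)^+ .
\]
Contributions to $i$ are always sampled with scale $\phi=f_i$. Let
$t<\sigma_{ii}$ be a level. A node $j$ in the sample for the weights
$w_{ij}(t)$ lies in $B(i,t)$, and by \eqref{eq:small} its rank is at most
$\lambda t/f_i\le K\lambda/|B(i,t)|$. So $i$ reports $j$. The referee can
therefore list this sample together with its weights.

Let $t_i$ be the least level $t<\sigma_{ii}$ at which the estimate of
$\sum_jw_{ij}(t)$ is at least $(1+\eps)f_i$. If there is such a level, $i$ is a
\emph{candidate}. Otherwise let $t_i=\sigma_{ii}$. For a candidate $i$ we write
$w_{ij}=w_{ij}(t_i)$ and $w_i(Y)=\sum_{j\in Y}w_{ij}$. The \emph{sample of $i$}
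under a ranking is the sample for these weights.

Node $i$ is a \emph{witness} for $j$ at level $t$ if
\[
D(i,j)\le t\quad\text{and}\quad\min\{t_i,\sigma_{ij}\}\le t .
\]
Let $\alpha_j$ be the least level at which $j$ has a witness. The numbers
$\alpha_j$ appear only in the analysis.

\medskip\noindent\textit{Stage 2 (Steps 2--4): serving crowded regions.} Let
\[
\rho_z=\min_i\{\widehat D(z,i)+2t_i\}.
\]
A \emph{cell} is a pair $(z,t)$ consisting of a node $z$ and a level
$t<\rho_z$. Given a ranking, the \emph{hub} $z(j,t)$ is the lowest-ranked node
of $B(j,t)$, and the \emph{budget} of a cell is
\[
Q(z,t)=\max\{\,t\,|B(j,t)|/K : z(j,t)=z\,\},
\]
or $0$ if there is no such $j$. Step 3 fixes the hubs and budgets.

A \emph{request} of the cell $(z,t)$ is a pair $(i,j)$ with $z(j,t)=z$,
$D(i,j)\le t$ and $\sigma_{ij}\le t$. Every request satisfies
\begin{equation}\label{eq:request}
f_i\le Q(z,t),\qquad D(i,z)\le2t,\qquad\text{and}\quad D(i,z)\le t\ \text{ if }i=j .
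\end{equation}
The request is \emph{seen} if $i$ reports $j$ under $h^*$. Requests of the form
$(i,i)$ are always seen. To \emph{grant} the request is to put $i$ in $F_0$. In
each cell the referee grants one seen request, if there is one, and one request
of the form $(i,i)$, if there is one.

\medskip\noindent\textit{Stage 3 (Steps 5--6): choosing among the candidates.}
A candidate $i$ is \emph{discarded} if, under $h^*$, some node $j$ in its
sample is reported by a witness for $j$ at a level at most $t_i/3$. The referee
can test this, since the report includes the distance. The remaining candidates
are \emph{survivors}. Procedure \textsc{Select} must return a \emph{selection},
by which we mean an ordered set $F_1$ of survivors with two properties.
\begin{itemize}
\item[(S1)] Every survivor $i$ has $D(i,F_1)\le2t_i$.
\item[(S2)] For each $i\in F_1$ there is a set $P_i$ with
$w_i(P_i)\ge(1-4\eps)f_i$ such that $D(i',j)>\min\{t_i,t_{i'}\}$ for all
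$j\in P_i$ and all $i'$ that precede $i$ in $F_1$.
\end{itemize}

\subsection{Cost Approximation Analysis}

We first show that $\sum_j\alpha_j$ is nearly a lower bound on $OPT$. We then
bound $FacLoc(F)$ by about $3\sum_j\alpha_j$. In this subsection $F_1$ is
assumed to be a selection, and each lemma assumes the high-probability events
of the lemmas before it.

\subsubsection{A Lower Bound from Capped Radii}

\begin{lemma}\label{lem:radii}
W.h.p., (a) $w_i(X)\ge f_i$ for every candidate $i$;
(b) $\sum_jw_{ij}(t_i/q)\le(1+2\eps)f_i$ for every node $i$; and
(c) $t_i\le4r_i$ for every node $i$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sample} with $\theta=1+\eps$ gives (a). It also gives (b) when
$t_i>1$, because then $t_i/q$ is a level below $\sigma_{ii}$ at which the
estimate was too small. If $t_i=1$, only $j=i$ contributes in (b), and it
contributes less than $1\le f_i$.

For (c), suppose $t_i>4r_i$, so that $t_i/q\ge2r_i$. If every $j\in B(i,r_i)$
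had $\sigma_{ij}\ge2r_i$, the sum in (b) would be at least
$\sum_{j\in B(i,r_i)}(2r_i-D(i,j))\ge2f_i$. So some $j\in B(i,r_i)$ has
$\sigma_{ij}<2r_i$. Then \eqref{eq:cap} gives
$t_i\le\sigma_{ii}\le3qr_i<4r_i$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:alpha}
$\sum_j\alpha_j\le(1+\eps)(1+2\eps)\cdot OPT$.
\end{lemma}
\begin{proof}
Fix $i$ and $j$, and let $s=\min\{t_i,\sigma_{ij}\}$, which is a level. If
$D(i,j)\ge s$, then $\alpha_j\le qD(i,j)$. Otherwise
$\alpha_j\le s\le q\min\{t_i/q,\sigma_{ij}\}$. In both cases
\[
\alpha_j\le q\,\bigl(D(i,j)+w_{ij}(t_i/q)\bigr).
\]
Take $i$ to be the facility that serves $j$ in an optimal solution, sum over
$j$, and apply Lemma~\ref{lem:radii}(b).
\end{proof}

\subsubsection{The Upper Bound Analysis}

\begin{lemma}\label{lem:budget}
W.h.p., the budgets of all cells sum to at most $\eps\cdot OPT$. Hence opening
$F_0$ costs at most $2\eps\cdot OPT$.
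\end{lemma}
\begin{proof}
Since $\Gamma\ge8$, Lemmas~\ref{lem:dist} and~\ref{lem:radii}(c) give
$\rho_z\le\Gamma\,\overline r_z$. We have $\sum_z\overline r_z\le6\cdot OPT$ by
\cite[Lemma 2]{BHP}, so $\sum_z\rho_z\le6\Gamma\cdot OPT$.

Consider one of the rankings $h$ of Step 3. Let $N_z$ be the size of the
largest ball whose lowest-ranked node is $z$. If $N_z\ge k$, then either
$h(z)\le(3\ln n)/k$, or some ball with at least $k$ nodes has all its ranks
above $(3\ln n)/k$. So
\[
\Pr[N_z\ge k]\le\frac{3\ln n}{k}+n^2\cdot n^{-3},
\]
and summing over $k\le n$ gives $\E[N_z]=O(\log^2n)$. Now
$Q(z,t)\le tN_z/K$, and the levels below $\rho_z$ sum to at most
$q\rho_z/\eps$. As $\rho_z$ does not depend on $h$, the expected total budget
is at most
\[
\sum_z\frac{q\rho_z\,\E[N_z]}{\eps K}
=O\!\left(\frac{\log^3n}{\eps K}\right)\cdot OPT\le\frac\eps2\cdot OPT
\]
for $C$ large. By Markov's inequality, each ranking of Step 3 meets the claimed
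bound with probability at least $1/2$, so w.h.p.\ the best one does. The bound
on $F_0$ follows from \eqref{eq:request}.
\end{proof}

\begin{lemma}\label{lem:near}
$D(i,F)\le2t_i$ for every node $i$. Hence $D(z,F)\le\rho_z$ for every node $z$.
\end{lemma}
\begin{proof}
We use induction on $t_i$. Let $t=t_i$, and assume the first claim for all
nodes $i'$ with $t_{i'}<t$. Observe that
\begin{equation}\label{eq:noncell}
\text{if $s\le t$ is a level and $(z,s)$ is not a cell, then }D(z,F)\le s .
\end{equation}
Indeed, some $i'$ then has $D(z,i')+2t_{i'}\le\rho_z\le s$, and the induction
hypothesis applies to $i'$. There are three cases.

If $i$ is a survivor, the claim is (S1).

If $i$ is not a candidate, then $\sigma_{ii}=t$. Let $z=z(i,t)$. If $(z,t)$ is
a cell, then $(i,i)$ is one of its requests, and $D(z,F_0)\le t$ by
\eqref{eq:request}. If not, $D(z,F)\le t$ by \eqref{eq:noncell}. Either way
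$D(i,F)\le2t$.

If $i$ was discarded, some $j\in B(i,t)$ is reported under $h^*$ by a witness
$i'$ at a level $s\le t/3$. It suffices to show that $D(j,F)\le3s$. If
$t_{i'}\le s$, this follows from the induction hypothesis. Otherwise
$\sigma_{i'j}\le s$. Let $z=z(j,s)$. Either $(z,s)$ is not a cell, and then
$D(z,F)\le s$, or $(i',j)$ is a seen request of this cell, and then
$D(z,F_0)\le2s$. Since $D(j,z)\le s$, we are done.
\end{proof}

The referee does not see every request. The next lemma shows that the requests
it misses matter little.

\begin{lemma}\label{lem:connect}
W.h.p., $\sum_j\bigl(D(j,F)-3\alpha_j\bigr)^+\le3\eps\cdot OPT$.
\end{lemma}
\begin{proof}
For each node $j$, fix a witness $i$ at level $t=\alpha_j$, and let $z=z(j,t)$.
If $t_i\le t$ or $\rho_z\le t$, then $D(j,F)\le3t$ by Lemma~\ref{lem:near}.
Otherwise $(z,t)$ is a cell, $\sigma_{ij}\le t<t_i\le\sigma_{ii}$, and $(i,j)$
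is a request of the cell. In this case \emph{assign} $j$ to the cell. The
assignment does not depend on $h^*$.

Consider a cell $(z,t)$ with budget $Q$ to which some node is assigned. For an
assigned node $j$ with witness $i$, \eqref{eq:small} and \eqref{eq:request}
give $|B(i,t)|<KQ/t$. So the request $(i,j)$ is seen whenever
$h^*(j)\le\lambda t/Q$. If at least $Q/t$ nodes are assigned, then with
probability at least $1-e^{-\lambda}$ some request is seen. In that event
$D(z,F_0)\le2t$, and every assigned node is within $3t$ of $F$.

Suppose fewer than $Q/t$ nodes are assigned. By Lemma~\ref{lem:near} and
\eqref{eq:cap}, each of them has
$D(j,F)\le t+2\sigma_{ii}\le t+4qt\le6t$. Together they add at most $3Q$ to the
sum. Lemma~\ref{lem:budget} completes the proof.
\end{proof}

For a candidate $i$, let
\[
Y_i=\bigl\{j:\ 3\alpha_j<\min\{t_i,\sigma_{ij}\}\bigr\}.
\]
These are the nodes that we cannot afford to charge for $i$. The caps ensure
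that the referee recognizes such a node whenever $i$ samples it.

\begin{lemma}\label{lem:discard}
W.h.p., $w_i(Y_i)<\eps f_i$ for every survivor $i$.
\end{lemma}
\begin{proof}
Let $i$ be a candidate with $w_i(Y_i)\ge\eps f_i$. The set $Y_i$ does not
depend on $h^*$, so w.h.p.\ the sample of $i$ contains some $j\in Y_i$. Let
$i'$ be a witness for $j$ at level $\alpha_j<t_i/3$. Since
$\sigma_{ij}>3\alpha_j$, the number $\sigma_{ij}/q$ is a level and is at least
$2\alpha_j$. By \eqref{eq:small},
\[
|B(i',\alpha_j)|\le|B(j,2\alpha_j)|\le|B(j,\sigma_{ij}/q)|
<\frac{qKf_i}{\sigma_{ij}} .
\]
Therefore $h^*(j)\le\lambda w_{ij}/f_i\le\lambda\sigma_{ij}/f_i\le
M/|B(i',\alpha_j)|$. So $i'$ reports $j$, and $i$ is discarded.
\end{proof}

\begin{lemma}\label{lem:cost}
$FacLoc(F)\le(3+40\eps)\cdot OPT$.
\end{lemma}
\begin{proof}
Say that $j$ \emph{pays} $i\in F_1$ if $j\in P_i\setminus Y_i$ and $w_{ij}>0$.
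Define
\[
charge(j)=D(j,F)+\sum_{i:\ j\text{ pays }i}w_{ij}.
\]
By (S2) and Lemma~\ref{lem:discard}, each $i\in F_1$ receives at least
$(1-5\eps)f_i$ in total.

Suppose that $j$ pays $i_1,\dots,i_k$, listed in the order of $F_1$, with
$k\ge1$. For $\ell<k$, (S2) gives
$D(i_\ell,j)>\min\{t_{i_\ell},t_{i_{\ell+1}}\}$, while $w_{i_\ell j}>0$ gives
$D(i_\ell,j)<t_{i_\ell}$. Hence $t_{i_{\ell+1}}<D(i_\ell,j)$, and so
\[
w_{i_{\ell+1}j}\le D(i_\ell,j)-D(i_{\ell+1},j).
\]
Summing these inequalities and using $D(j,F)\le D(i_k,j)$ and
$j\notin Y_{i_1}$, we get
\[
charge(j)\le w_{i_1j}+D(i_1,j)=\min\{t_{i_1},\sigma_{i_1j}\}\le3\alpha_j .
\]
A node that pays no facility has charge $D(j,F)$. By Lemma~\ref{lem:connect},
all charges sum to at most $3\sum_j\alpha_j+3\eps\cdot OPT$.
Lemmas~\ref{lem:alpha} and~\ref{lem:budget} now give
\[
\frac{FacLoc(F)}{OPT}\le\frac{3(1+\eps)(1+2\eps)+3\eps}{1-5\eps}+2\eps
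\le3+40\eps .\qedhere
\]
\end{proof}

\section{Computing a Selection}
\label{sec:select}

A greedy pass over the survivors would make up to $n$ adaptive decisions, and
Lemma~\ref{lem:sample} does not let us base them all on one ranking. We instead
select in polylogarithmically many batches, with fresh rankings for each batch.

\subsection{Algorithm}

The \emph{class} of a survivor $i$ is $\lfloor\log(f_i/t_i)\rfloor$. By
\eqref{eq:small} and Lemma~\ref{lem:radii}(a) we have $1/K<f_i/t_i\le n$, so
there are $O(\log n)$ classes. A \emph{group} consists of the survivors with a
given class and a given radius $t_i=t$. While this group is being processed, we
write
\[
Z=\bigl\{j:\ D(i',j)\le\min\{t,t_{i'}\}\text{ for some $i'$ currently in }F_1\bigr\}.
\]
The referee does not know all of $Z$. It only needs to test whether sampled
nodes belong to $Z$. See Algorithm~\ref{alg:select}.

\begin{algo}
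\textbf{Input:} The survivors\\
\textbf{Output:} A selection $F_1$
\begin{tabbing}
xxx\=xxx\=xxx\=xxx\=xxx\=xxx\=\kill
1.\>$F_1:=\emptyset$\\
2.\>\textbf{for} each group, in nondecreasing order of class, \textbf{do}\\
3.\>\>$L:=$ the group; $t:=$ its radius\\
4.\>\>\textbf{for} $d=2^{\lceil\log n\rceil},\dots,4,2,1$, \textbf{repeat}
$\lceil C\eps^{-1}\log n\rceil$ times:\\
5.\>\>\>With a fresh ranking, remove from $L$ each node whose sample meets $Z$.\\
6.\>\>\>Make each node of $L$ \emph{active} independently with probability
$p=\eps/(2d)$.\\
7.\>\>\>For active $i$, let $P_i$ be the set of nodes in $B(i,t)\setminus Z$\\
\>\>\>\>that lie in $B(i',t)$ for no other active node $i'$.\\
8.\>\>\>With a fresh ranking, estimate $w_i(P_i)$ for every active $i$.\\
9.\>\>\>Move each active $i$ with estimate at least $(1-3\eps)f_i$\\
\>\>\>\>from $L$ to the end of $F_1$.
\end{tabbing}
\caption{\textsc{Select}}
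\label{alg:select}
\end{algo}

\subsection{Analysis}

\begin{lemma}\label{lem:visible}
The referee can run Algorithm~\ref{alg:select} using $O(\eps^{-2}\log^4n)$
rankings.
\end{lemma}
\begin{proof}
Let $j$ be in the sample of some $i\in L$ under a ranking $h$. Let $i'$ be a
node of $F_1\cup L$ with $j\in B(i',t_{i'})$. The class of $i'$ is at most that
of $i$, so $f_{i'}/t_{i'}<2f_i/t_i$. By \eqref{eq:small},
\[
h(j)\le\frac{\lambda t_i}{f_i}\le\frac{2\lambda t_{i'}}{f_{i'}}
\le\frac{M}{|B(i',t_{i'})|} .
\]
So every such $i'$ reports $j$, and the referee can decide whether $j\in Z$ and
whether $j\in P_i$. Lines 5 and 8 require nothing more. There are
$O(\eps^{-1}\log^2n)$ groups. Each takes $O(\eps^{-1}\log^2n)$ iterations of
Lines 5--9, and an iteration uses two rankings.
\end{proof}

\begin{lemma}\label{lem:select}
W.h.p., Algorithm~\ref{alg:select} returns a selection.
\end{lemma}
\begin{proof}
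The sets tested in Lines 5 and 8 are determined before the rankings used to
test them. So w.h.p.\ the inequality of Lemma~\ref{lem:sample} holds in every
test, and we then call the tests \emph{accurate}. With accurate tests, each
selected node has $w_i(P_i)\ge(1-4\eps)f_i$. The distance condition in (S2)
holds because $P_i$ avoids $Z$ and the balls of the other active nodes.

For (S1), fix a group. The \emph{load} of a node $j$ is $|L\cap B(j,t)|$ if
$j\notin Z$, and $0$ otherwise. Loads never increase, and initially they are at
most $n$. We claim that if all loads are at most $d$ when the iterations with
parameter $d$ begin, then w.h.p.\ all loads are at most $d/2$ when they end.

Condition on the state after an accurate execution of Line 5. By
Lemmas~\ref{lem:sample}(a) and~\ref{lem:radii}(a), each $i\in L$ has
$w_i(X\setminus Z)\ge(1-\eps)f_i$. Given that $i$ is active, a node outside $Z$
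lies in the ball of another active node with probability at most $dp=\eps/2$.
By Markov's inequality, with conditional probability at least $1/2$,
\[
w_i(P_i)\ge(1-\eps)\,w_i(X\setminus Z)\ge(1-2\eps)f_i .
\]
Let $E_i$ be the event that $i$ is active and this inequality holds. Then
$\Pr[E_i]\ge p/2$, and $\Pr[E_i\cap E_{i'}]\le p^2$ for $i\ne i'$.

Now let $j$ have load $\ell\in(d/2,d]$, so that $\eps/4<\ell p\le\eps/2$. By
inclusion--exclusion, $E_i$ occurs for some $i\in L\cap B(j,t)$ with
probability at least
\[
\frac{\ell p}{2}-\frac{(\ell p)^2}{2}\ge\frac{\eps}{16}.
\]
If it does, and Line 8 is accurate, then $i$ is selected and $j$ enters $Z$.
So the probability that all tests are accurate and yet the load of $j$ stays
above $d/2$ is at most $(1-\eps/16)^{C\eps^{-1}\log n}\le n^{-C/16}$. A union
bound proves the claim.

After the iterations with $d=1$, all loads are $0$. A node that is still in $L$
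must then belong to $Z$, since otherwise it would count toward its own load.
Thus every node $i$ of the group was selected, or has a node of $Z$ in
$B(i,t)$. Every node of $Z$ is within distance $t$ of $F_1$, and (S1) follows.
\end{proof}

We now apply Lemmas~\ref{lem:cost}, \ref{lem:visible} and~\ref{lem:select} with
$\eps/40$ in place of $\eps$. If $\eps/40<1/n$, a node's entire input fits in
the message, and the referee runs the $3$-approximation of \cite{MP} instead.
This gives our main result.

\begin{theorem}\label{thm:main}
Let $0<\eps<1$, and let costs and distances be polynomially bounded positive
integers. Given shared randomness, there is an algorithm in which the nodes
simultaneously broadcast one message of $O(\eps^{-6}\log^{10}n)$ bits each and
then compute, in polynomial time, a common set $F$ that w.h.p.\ satisfies
$FacLoc(F)\le(3+\eps)\cdot OPT$.
\end{theorem}

\section{Estimating the Optimal Cost}
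\label{sec:value}

Theorem~\ref{thm:main} does not by itself give an estimate of $OPT$, since the
referee does not know the distances $D(j,F)$. Here we give a one-round
substitute for $\sum_j\overline r_j$. As in the Chamfer distance algorithm of
\cite{BIJSW}, crude estimates of the terms of a sum guide the sampling. Let
\[
\gamma_j=\min_i\max\{D(i,j),r_i\},\qquad \beta_j=\min_i\{D(i,j)+2r_i\},
\]
so that $\gamma_j\le\overline r_j\le\beta_j\le3\gamma_j$. The next lemma is
essentially contained in \cite{MP,PT}.

\begin{lemma}\label{lem:sandwich}
$\sum_j\gamma_j\le OPT\le\sum_j\beta_j$.
\end{lemma}
\begin{proof}
For the first inequality, sum $\gamma_j\le D(i,j)+(r_i-D(i,j))^+$ over $j$,
where $i$ serves $j$ in an optimal solution.

For the second, scan the nodes in nondecreasing order of $r_i$, and open $i$
unless $B(i,2r_i)$ contains an open node. The resulting set $F'$ has cost
\[
\sum_j\Bigl(D(j,F')+\sum_{u\in F'}(r_u-D(u,j))^+\Bigr),
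\]
and distinct $u,u'\in F'$ satisfy $D(u,u')>2\max\{r_u,r_{u'}\}$. Fix $j$, and
let $i$ attain $\beta_j$. Some $u\in F'$ has $r_u\le r_i$ and $D(u,i)\le2r_i$,
so $D(u,j)\le\beta_j$. At most one $u'\in F'$ has $D(u',j)<r_{u'}$. If there is
none, the term of $j$ is at most $\beta_j$. Otherwise the term is at most
$r_{u'}$. If $u'=u$, then $r_{u'}\le r_i\le\beta_j$. If $u'\ne u$, then
$r_{u'}<D(u,u')-D(u',j)\le\beta_j$.
\end{proof}

\begin{theorem}\label{thm:value}
Under the assumptions of Theorem~\ref{thm:main}, one broadcast of
$O(\eps^{-4}\log^6n)$ bits per node suffices to compute a number that w.h.p.\
lies between $OPT$ and $(3+\eps)\cdot OPT$.
\end{theorem}
\begin{proof}
As before, it suffices to obtain a factor $3+O(\eps)$ when
$1/n\le\eps\le1/20$. We use two rankings. From the first, compute
$\widehat\beta_j=\min_i\{\widehat D(i,j)+2r_i\}\in[\beta_j,\Gamma\beta_j]$ and
$\Psi=\sum_j\widehat\beta_j\le3\Gamma\cdot OPT$. Put
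$k_j=6\Gamma\Psi/\widehat\beta_j\ge1$. Let $s_j$ be the least level with
$|B(j,s_j)|>k_j$, or $\infty$ if there is none. Define
\[
e_j=\min\Bigl\{\tfrac65s_j,\ \min_{i\in B(j,\,2s_j/5)}\{D(i,j)+2r_i\}\Bigr\}.
\]

We claim that $\beta_j\le e_j\le3\gamma_j$. If $s_j$ is finite, then by
averaging some $z\in B(j,s_j)$ has
$\beta_z\le\widehat\beta_z\le\Psi/k_j\le\beta_j/6$. So
$\beta_j\le s_j+\beta_j/6$, that is, $\beta_j\le\frac65s_j$. Hence
$\beta_j\le e_j$. Next let $i$ attain $\gamma_j$. If $D(i,j)\le2s_j/5$, then
$e_j\le D(i,j)+2r_i\le3\gamma_j$. Otherwise
$e_j\le\frac65s_j<3D(i,j)\le3\gamma_j$. This proves the claim, and
Lemma~\ref{lem:sandwich} gives $OPT\le\sum_je_j\le3\cdot OPT$.

If $i\in B(j,2s_j/5)$, then $B(i,D(i,j))\subseteq B(j,s_j/q)$, and this ball
has at most $k_j$ nodes. So under the second ranking $h$, the referee can
compute $e_j$ whenever $h(j)\le M/k_j$. Consider the sample for the weights
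$e_j$ with scale $\phi=\Psi/(3\Gamma)\le OPT$. Since $e_j\le3\widehat\beta_j$,
each of its members satisfies
\[
h(j)\le\lambda e_j/\phi\le54\,\Gamma^2\lambda/k_j\le M/k_j
\]
for $C$ large. The referee can thus list the sample with its weights. By
Lemma~\ref{lem:sample} it obtains $\sum_je_j$ up to a factor $1\pm\eps/4$, and
it outputs the estimate divided by $1-\eps/4$.
\end{proof}

\section{A Lower Bound for One Round}
\label{sec:lower}

We now consider general one-round algorithms, in which a node may send a
different $b$-bit message on each link. Fix $0<\eps<1$, let
$a=\lceil22/\eps\rceil$, and let $n$ be sufficiently large.

\subsection{Construction}

Put
\[
\Delta=\lceil\sqrt n\,\rceil,\qquad
G=\left\lfloor\frac{n-2\Delta}{a^4+a^3}\right\rfloor,\qquad N=a^4G .
\]
Split $X$ into a fixed set $X_1$ of $N/a+\Delta$ nodes and its complement
$X_2$. Any bipartite graph between $X_1$ and $X_2$ defines a metric: distinct
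nodes on the same side are at distance $2$, and nodes on opposite sides are at
distance $1$ if adjacent and $3$ if not. We draw the costs and the graph as
follows.
\begin{enumerate}
\item Choose a uniformly random set $W_1\subseteq X_1$ of $\Delta$ nodes. The
other $N/a$ nodes of $X_1$ are \emph{cheap} and have opening cost $2a^2$. Every
node that is not cheap has opening cost $n^2$.
\item Partition $X_2$ uniformly at random into $G$ labeled \emph{gadgets} and a
remainder $W_2$. Each gadget consists of $a$ labeled \emph{blocks} of $a^3$
nodes. We call the $N$ nodes in blocks \emph{clients}. Note that
$\Delta\le|W_2|\le2\Delta$.
\item In each gadget $g$, independently choose a uniformly random
\emph{popular} block $\pi_g\in\{1,\dots,a\}$.
\item Each cheap node independently picks a uniformly random gadget. With
probability $1-1/a$ it picks the popular block of this gadget, and otherwise it
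picks a uniformly random block of the gadget. It is joined to all clients in
the block it picked.
\item Each cheap node is joined to each node of $W_2$, and each client to each
node of $W_1$, independently with probability $1/2$.
\end{enumerate}

\subsection{Analysis}

\begin{lemma}\label{lem:opt}
$\E[OPT]\le(1+6/a)N$.
\end{lemma}
\begin{proof}
For each block that was picked, open one cheap node that picked it. This costs
at most $aG\cdot2a^2=2N/a$. Each of the $a^3G$ cheap nodes picks a given block
with probability at least $1/(a^2G)$, whichever blocks are popular. So the
block is missed with probability at most $e^{-a}$, and the clients pay at most
$(1+2e^{-a})N\le N+N/a$ in expectation. The cheap nodes pay at most $2N/a$ to
connect, and $W_1\cup W_2$ pays at most $9\Delta\le N/a$.
\end{proof}

Fix the algorithm's random bits. Fix a node $v\in X_1$, and condition on $v$
being cheap. For $u\ne v$, there are at most two possible values of $D(u,v)$.
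Let $\Pi_u$ list the message that $u$ would send to $v$ for each of these
values, with the rest of its input unchanged. Then $\Pi_u$ has at most $2b$
bits, and $\Pi=(\Pi_u)_{u\ne v}$ does not depend on the edges at $v$. The
decision of $v$ is a function of $\Pi$ and the input of $v$.

Let $\Sigma$ consist of $W_1$, the partition of $X_2$, and the gadgets picked
by the cheap nodes other than $v$. The vector $\pi=(\pi_g)_g$ is independent of
$\Sigma$. We write $I$ for mutual information and $\mathrm{KL}$ for relative
entropy.

\begin{lemma}\label{lem:info}
$I(\pi;\Pi\mid\Sigma)\le C_a\,b\sqrt n$, where $C_a$ depends only on $a$.
\end{lemma}
\begin{proof}
Let $H$ consist of $\pi$ and the blocks picked by the cheap nodes other than
$v$. We bound $I(H;\Pi\mid\Sigma)$. The nodes of $W_1\cup W_2$ account for at
most $6\Delta b$ bits of $\Pi$, so they add at most this much information. Call
the remaining nodes $u\ne v$ \emph{main}.

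For a cheap main node $u$, let $T_u$ be the set of clients in the gadget it
picked, and let $V_u=T_u\cup W_2$. For a client $u$, let $T_u$ be the set of
cheap nodes other than $v$ that picked its gadget, and let $V_u=T_u\cup W_1$.
Given $\Sigma$ and $H$, the adjacency vector of $u$, with the coordinate $v$
omitted, is zero outside $V_u$, fixed on $T_u$, and uniform on
$V_u\setminus T_u$. Each edge drawn in Step 5 has only one endpoint outside
$W_1\cup W_2$. So the variables $\Pi_u$ of the main nodes are conditionally
independent. Let $\mu_u$ be the conditional law of $\Pi_u$.

Let $\nu_u$ be the law of $\Pi_u(R)$, the value of $\Pi_u$ when the adjacency
vector on $V_u$ is replaced by a uniform $R\in\{0,1\}^{V_u}$. This law depends
on $\Sigma$ but not on $H$. Hence
\[
I\bigl(H;(\Pi_u)_{u\text{ main}}\mid\Sigma\bigr)
\le\E\sum_{u\text{ main}}\mathrm{KL}(\mu_u\,\|\,\nu_u).
\]
Let $\tau=|T_u|$. The quantity $I(R_{T_u};\Pi_u(R))$ is the average, over the
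$2^\tau$ ways of fixing $R$ on $T_u$, of the relative entropy of the resulting
law with respect to $\nu_u$. One of these laws is $\mu_u$, so
\[
\mathrm{KL}(\mu_u\,\|\,\nu_u)\le2^\tau\,I(R_{T_u};\Pi_u(R)).
\]

Condition on $u$ being main and on $V_u$. This determines $\tau$, and we may
assume $\tau\ge1$. By symmetry, $T_u$ is a uniformly random $\tau$-subset of
$V_u$. A random ordering of $V_u$ yields
$\lfloor|V_u|/\tau\rfloor\ge\Delta/\tau$ disjoint subsets $T$ with this
distribution. The bits of $R$ are independent, so the quantities
$I(R_T;\Pi_u(R))$ for these subsets sum to at most $2b$. The mean of
$I(R_{T_u};\Pi_u(R))$ is therefore at most $2b\tau/\Delta$.

It follows that each node contributes at most
$(2b/\Delta)\,\E[\tau2^\tau]\le(2b/\Delta)\,\E[4^\tau]$. For a cheap node,
$\tau=a^4$. For a client, $\tau$ is binomial with mean at most $a^3$, so
$\E[4^\tau]\le e^{3a^3}$. Since $n/\Delta\le\sqrt n$, the lemma follows.
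\end{proof}

For a cheap node $v$, define
\[
\xi_v=\mathbf 1[v\text{ opens}]\cdot
\Bigl(\mathbf 1[\text{the block picked by $v$ is not popular}]-\frac1a\Bigr).
\]

\begin{lemma}\label{lem:blind}
There is a $c>0$, depending only on $a$, such that if $b\le c\sqrt n$, then
$\E[\xi_v\mid v\text{ is cheap}]\le1/(2a^3)$ for every $v\in X_1$.
\end{lemma}
\begin{proof}
The gadget $g$ picked by $v$ is uniform and independent of $(\Sigma,\pi,\Pi)$.
Compare the true law of $(\Sigma,\Pi,g,\pi_g)$ with the \emph{ideal} law, in
which $\pi_g$ is replaced by an independent uniform element of
$\{1,\dots,a\}$. The coordinates of $\pi$ are independent, so the relative
entropy between these laws is
\[
\frac1G\sum_{g'=1}^GI(\pi_{g'};\Pi\mid\Sigma)
\le\frac{I(\pi;\Pi\mid\Sigma)}{G}\le\frac{C_a\,c\,n}{G}.
\]
We have $n/G\le2a^4$. By Pinsker's inequality, the total variation distance is
at most $1/(2a^3)$ when $c$ is small enough.

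Under either law, generate the block and the remaining edges of $v$ from
$(\Sigma,g,\pi_g)$ as in Steps 4 and 5. This does not increase the distance.
Under the ideal law, given $\Sigma$, $\Pi$, $g$ and the input of $v$, the block
of $v$ is popular with probability $1-1/a+1/a^2$. So $\xi_v$ has nonpositive
mean under the ideal law. Since $\xi_v$ takes values in an interval of length
$1$, its true mean is at most $1/(2a^3)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every fixed $0<\eps<1$ there is a $c>0$ with the following property for all
large $n$. Consider any one-round algorithm, with shared randomness and
unlimited local computation, that sends at most $c\sqrt n$ bits on each link.
There is an instance with distances in $\{1,2,3\}$ and two distinct opening
costs on which
\[
\E[FacLoc(F)]>(3-\eps)\,OPT\quad\text{and}\quad
\Pr[FacLoc(F)>(3-\eps)\,OPT]\ge c .
\]
\end{theorem}
\begin{proof}
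We may pad all messages to a common length $b$, at the price of one extra bit.
Let $k$ be the number of open cheap nodes, and let $k'$ be the number of them
whose block is not popular. If only cheap nodes open, at most $G+k'$ blocks are
served at distance $1$, and all other clients pay at least $3$. So $FacLoc(F)$
is at least
\[
\Lambda:=3N-2a^3(G+k')+2a^2k
=3N-\frac{2N}{a}-2a^3\sum_{v\text{ cheap}}\xi_v .
\]
We always have $\Lambda\le3N+2aN\le3aN\le n^2$. Hence $FacLoc(F)\ge\Lambda$
also when a node that is not cheap opens.

There are $N/a$ cheap nodes, so Lemma~\ref{lem:blind} gives
$\E[\Lambda]\ge(3-3/a)N$. Together with Lemma~\ref{lem:opt}, this yields
\[
\E[\Lambda-(3-\eps)\,OPT]\ge(\eps-21/a)N\ge N/a .
\]
This holds for every setting of the algorithm's random bits. It therefore holds
for some fixed instance, with the expectation taken over those bits. On this
instance the first conclusion is immediate. Since $\Lambda-(3-\eps)\,OPT$ is at
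most $3aN$, it is positive with probability at least $1/(3a^2)$, which gives
the second.
\end{proof}

\section{Concluding Remarks}

Theorems~\ref{thm:main} and~\ref{thm:lower} show that, with shared randomness,
the infimum of the ratios achievable w.h.p.\ in one round is $3$ for every
message size that is $\omega(\log^{10}n)$ and $o(\sqrt n)$. In this range it
makes no difference whether messages are broadcast or sent point to point. Nor
does it matter whether a node must learn the whole solution or only its own
status.

Several questions remain. We have not tried to minimize the exponent $10$, and
we do not know whether a constant factor is possible with a single
$O(\log n)$-bit broadcast, or without shared randomness. Our lower bound uses
two different opening costs, so the threshold for uniform costs may be below
$3$. Finally, the lower bound concerns finding a solution. We do not know
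whether the factor $3$ in Theorem~\ref{thm:value} is optimal for estimating the
optimal cost.

\begin{thebibliography}{99}\small

\bibitem{AGM} Ahn, K.J., Guha, S., McGregor, A.: Analyzing graph structure via
linear measurements. In: SODA (2012)

\bibitem{ANRW} Alon, N., Nisan, N., Raz, R., Weinstein, O.: Welfare
maximization with limited interaction. In: FOCS (2015)

\bibitem{AKO} Assadi, S., Kol, G., Oshman, R.: Lower bounds for distributed
sketching of maximal matchings and maximal independent sets. In: PODC (2020)

\bibitem{AKZ} Assadi, S., Kol, G., Zhang, Z.: Rounds vs communication tradeoffs
for maximal independent sets. In: FOCS (2022)

\bibitem{BCIS} B\u{a}doiu, M., Czumaj, A., Indyk, P., Sohler, C.: Facility
location in sublinear time. In: ICALP (2005)

\bibitem{BIJSW} Bakshi, A., Indyk, P., Jayaram, R., Silwal, S., Waingarten, E.:
A near-linear time algorithm for the Chamfer distance. In: NeurIPS (2023)

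\bibitem{BRS} Berger, B., Rompel, J., Shor, P.W.: Efficient NC algorithms for
set cover with applications to learning and geometry. J. Comput. Syst. Sci.
49(3) (1994)

\bibitem{BHP} Berns, A., Hegeman, J., Pemmaraju, S.V.: Super-fast distributed
algorithms for metric facility location. In: ICALP (2012). Full version:
arXiv:1308.2473

\bibitem{BPT} Blelloch, G.E., Peng, R., Tangwongsan, K.: Linear-work greedy
parallel approximate set cover and variants. In: SPAA (2011)

\bibitem{BT} Blelloch, G.E., Tangwongsan, K.: Parallel approximation algorithms
for facility-location problems. In: SPAA (2010)

\bibitem{CKPU} Cambus, M., Kuhn, F., Pai, S., Uitto, J.: Time and space optimal
massively parallel algorithm for the 2-ruling set problem. In: DISC (2023)

\bibitem{Cohen} Cohen, E.: Size-estimation framework with applications to
transitive closure and reachability. J. Comput. Syst. Sci. 55(3) (1997)

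\bibitem{CDFGGW} Cohen, E., Delling, D., Fuchs, F., Goldberg, A.V., Goldszmidt,
M., Werneck, R.F.: Scalable similarity estimation in social networks:
closeness, node labels, and random edge lengths. In: COSN (2013)

\bibitem{CGJKV} Czumaj, A., Gao, G., Jiang, S.H.-C., Krauthgamer, R.,
Vesel\'y, P.: Fully scalable MPC algorithms for clustering in high dimension.
arXiv:2307.07848 (2023)

\bibitem{GLS} Gehweiler, J., Lammersen, C., Sohler, C.: A distributed
$O(1)$-approximation algorithm for the uniform facility location problem. In:
SPAA (2006)

\bibitem{HMM} Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility
location at the approximation threshold. arXiv:2611.35229 (2026)

\bibitem{HPS} Hegeman, J.W., Pemmaraju, S.V., Sardeshmukh, V.B.:
Near-constant-time distributed algorithms on a congested clique. In: DISC
(2014)

\bibitem{JMS} Jain, K., Mahdian, M., Saberi, A.: A new greedy approach for
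facility location problems. In: STOC (2002)

\bibitem{JV} Jain, K., Vazirani, V.V.: Approximation algorithms for metric
facility location and $k$-median problems using the primal-dual schema and
Lagrangian relaxation. J. ACM 48(2) (2001)

\bibitem{MP} Mettu, R.R., Plaxton, C.G.: The online median problem. SIAM J.
Comput. 32(3) (2003)

\bibitem{PT} P\'al, M., Tardos, \'E.: Group strategyproof mechanisms via
primal-dual algorithms. In: FOCS (2003)

\bibitem{TZ} Thorup, M., Zwick, U.: Approximate distance oracles. J. ACM 52(1)
(2005)

\end{thebibliography}

\end{document}
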